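# The learning performance of greedy rescaling under an unknown monotone link

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares regression with bounded outputs when the regression function is an unknown nondecreasing function of a linear combination of $d$ dictionary elements. No smoothness of the link, bound on the coefficients, margin or condition on the input distribution is assumed. We construct a polynomial-time estimator whose expected squared error from $n$ i.i.d. samples is $\mathcal O((d\log n)^{12}n^{-3/8})$. In the empirical norm the bound holds for arbitrary inputs, provided that the outputs are conditionally independent. Assuming subexponential hardness of learning with errors, we also prove that no polynomial-time estimator achieves $n^{-2/5-\delta}$ for any $\delta>0$, even when $d$ is polylogarithmic in $n$. Under this assumption the best polynomial-time exponent therefore lies in $[3/8,2/5]$.

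**Keywords:** Least squares regression; Greedy rescaling; Single-index model; Learning rate; Learning with errors

## 1 Introduction

Greedy learning aims to obtain good generalization from affordable computation. Barron et al. [1] proved the rate $(\log n/n)^{1/2}$ for regression functions with summable expansions in a dictionary. Petrova [2] showed that multiplying the pure greedy approximant by a scalar at each step restores the optimal approximation rate. Guo, Liu and Ye [3] deduced that the resulting weak rescaled pure greedy algorithm (WRPGA) learns at the rate of [1].

The WRPGA searches for a linear combination $h$ and leaves its scale to a one-dimensional fit. We ask what can be learned when the unknown scale is an arbitrary nondecreasing function $g$, so that the regression function is $g\circ h$. This is the monotone single-index model. It contains generalized linear models, binary choice with an unknown noise law, and noisy halfspaces. Least squares attains a squared error of order $n^{-2/3}$ [4], but, like maximum rank correlation [5], it requires a nonconvex search.

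Published polynomial-time methods for arbitrary inputs restrict the link. For Lipschitz links and bounded coefficients there are regression graphs [6] and the Isotron [7]. A variant of the latter has squared error of order $(d/n)^{1/3}$ up to logarithms [8], and omniprediction reaches the exponent $1/2$ in related settings [9, 10]. Noisy halfspaces, which correspond to a single jump, can be learned without a margin [11, 12]. Statistical query lower bounds indicate that the exponent $1/2$ cannot be exceeded for them [13]. We know of no published polynomial-time guarantee for all monotone links and all input distributions.

These results suggest that the right exponent is $1/3$ or $1/2$. We show that it is at least $3/8$ and, under a lattice assumption, at most $2/5$.

The algorithm rescales the dictionary by a matrix. This idea comes from Forster's transform [14] and its uses in learning [12, 15]. We need a version for *signed* weights, which turns evidence against a candidate $h$ into a cutting plane. An auxiliary predictor is used for a similar purpose in [16]. Our evidence is collected from blocks that are individually too small to be informative, as in nonparametric and tolerant testing [17, 18]. The analysis conditions on the inputs, so in the empirical norm it covers dependent and nonidentical inputs, a setting raised in [3].

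Section 2 describes the model, the rescaling procedure and the hardness assumption. Section 3 defines the estimator and states the main theorems, which are proved in Sect. 4. Section 5 draws the consequences.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants.

### 2.1 Least squares regression with an unknown link

Let $\rho$ be a probability measure on $X\times[-1,1]$ with regression function $f_\rho$. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let $\|\cdot\|_n$ be the empirical norm of a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$. For a dictionary $\mathcal D_d$ of $d$ measurable functions, put

$$\mathcal M(\mathcal D_d)=\{g\circ h:\ h\in\operatorname{Span}\mathcal D_d,\ g:\mathbb R\to[-1,1]\text{ nondecreasing}\}.$$

We identify each input with the vector of its dictionary values, so that $h(x)=w\cdot x$. An estimator is *polynomial-time* if, on rational data, it can be computed and evaluated in time polynomial in the length of the input.

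After a common scaling, $\|x_i\|\le1$ for all $i$. Fix $\varepsilon\in(0,1)$, depending only on these points, with the following property: every solvable system of inequalities $w\cdot(x_j-x_i)>0$ has a unit solution whose left sides are all at least $4\varepsilon$. There are finitely many such systems. For rational points, Cramer's rule gives an explicit $\varepsilon$ with $\log(1/\varepsilon)$ polynomial in the input length.

Let $f_\rho\in\mathcal M(\mathcal D_d)$, $f_i=f_\rho(x_i)$ and $\xi_i=y_i-f_i$. The cone

$$K=\{w\ne0:\ w\cdot(x_j-x_i)\ge\varepsilon\|w\|\text{ whenever }f_j>f_i\}$$

then contains a ball of radius $\varepsilon/2$ centered at a unit vector.

For an index set $S$, write $\bar r_S$ for the mean of a vector $r$ over $S$, and put

$$\operatorname{cov}_S(r,\psi)=\frac1{|S|}\sum_{i\in S}(r_i-\bar r_S)\psi_i,\qquad \operatorname{dev}(S)=\sum_{i\in S}|f_i-\bar f_S|\le|S|.$$

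### 2.2 Weak greedy rescaling

Let $z_e\in\mathbb R^D$ be finitely many vectors with $\|z_e\|\le2$. Let $q_e$ be weights of either sign with $\Gamma=\sum q_e>0$, and let $Q=\sum|q_e|$. For an invertible matrix $B$, define

$$\nu_e^2=\|Bz_e\|^2+\varepsilon^2\|B\|_F^2,\quad u_e=\frac{Bz_e}{\nu_e},\quad M_e=\frac{B(z_ez_e^T+\varepsilon^2I)B^T}{\nu_e^2},\quad a(p)=\frac{B^{-T}p}{\|B^{-T}p\|},$$

with $a(0)=0$. Then $\|u_e\|\le1$, $M_e\succeq0$ and $\operatorname{tr}M_e=1$. For $p\neq0$,

$$\langle u_e,a(p)\rangle=\frac{p\cdot z_e}{\nu_e\|B^{-T}p\|},\qquad a(p)^TM_ea(p)=\frac{(p\cdot z_e)^2+\varepsilon^2\|p\|^2}{\nu_e^2\|B^{-T}p\|^2}.\tag{1}$$

**WGR$(\{z_e\},\{q_e\})$:**

*Step 0:* Set $B=I$.

*Step $m\ge1$:* Stop if

$$\sum_eq_eM_e\succeq\frac{\Gamma}{2D}I.\tag{2}$$

Otherwise choose a unit vector $a$ with $\sum q_ea^TM_ea\le3\Gamma/(4D)$. Replace $B$ by $(I+\eta aa^T)B$, where $\eta=\Gamma/(24DQ)$.

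All choices are made by a fixed deterministic rule.

### 2.3 Learning with errors

The following assumption is used only for the lower bound.

**Assumption L.** Let $s$ be uniform in $\{\pm1\}^\kappa$. Consider independent samples

$$\big(a,\ a\cdot s+2^{-\kappa^{1/10}}e\bmod1\big),$$

with $a$ uniform in $[0,1)^\kappa$ and $e\sim N(0,1)$. For all large $\kappa$, no circuit of size $2^{\kappa^{2/3}}$ distinguishes them from uniform samples with advantage $2^{-\kappa^{2/3}}$.

This is a subexponential form of Regev's assumption [19]. Reductions to binary secrets and to continuous samples are given in [20, 21]. As usual, circuits handle real numbers with enough bits to make rounding errors negligible.

## 3 Greedy rescaling learning

Let $\Lambda=C_0d\log n$, where $C_0$ is a sufficiently large absolute constant. Discarding at most $2\sqrt n$ samples, we assume $n=k^2$. If $n<\Lambda^{32}$, the estimator is $0$.

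Each set $S$ of $k$ indices has a *local dictionary*, built without the outputs. Put $z_i=(1,x_i)$ and $\mu_i=1$ for $i\in S$. While $\sum\mu_i\ge1$, do the following:

- run WGR$(\{z_i\},\{\mu_i\})$;
- record the $d+1$ coordinates of the map $i\mapsto\mu_iu_i$;
- replace $\mu_i$ by $\mu_i(1-\omega_i)$, where $\omega_i=\langle u_i,a(e_1)\rangle$ and $e_1=(1,0,\dots,0)$.

By Lemma 4.2, at most $J=(d+1)\lceil4(d+1)\log n\rceil$ functions are recorded. Padding with zeros gives $\psi^S_1,\dots,\psi^S_J:S\to[-1,1]$.

The greedy rescaling learning algorithm is as follows.

**GRLA:**

*Step 1:* Put each index into a set $I$ independently with probability $1/2$.

*Step 2:* Run the ellipsoid method from the ball of radius $2$. At its current center $w$, proceed as follows.

(a) Perturb $w$ to a vector $\tilde w$ that preserves all strict inequalities among the $w\cdot x_i$ and separates distinct points. Sort the indices by $\tilde w\cdot x_i$, breaking ties by index. Cut the list into blocks $S_1,\dots,S_k$ of size $k$. Put $T_j=S_j\cap I$ and $T_j'=S_j\setminus I$.

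An *edge* is a pair $e=(i,i')\in T_{j-1}\times T_j$. Write $\Delta r_e=r_{i'}-r_i$. For an array $h$ indexed by edges, put

$$[h]=\sum_{j=2}^k\frac{k}{|T_{j-1}||T_j|}\sum_{e\in T_{j-1}\times T_j}h_e.$$

(b) Let $H=8\sqrt{\Lambda k}$. For each $l\le J$, write $\psi=\psi_l^{S_j}$ on $S_j$ and define a *witness* $\sigma^l$ by

$$A_j=k\operatorname{cov}_{T_j'}(y,\psi),\qquad \sigma^l_{(i,i')}=\tfrac12\operatorname{clip}(A_j/H)\,(\psi_{i'}-\bar\psi_{T_j})\quad(i'\in T_j).$$

Here clip is truncation to $[-1,1]$. If $[\sigma^l\Delta y]<\Lambda^5\sqrt n$ for every $l$, go to Step 3. Otherwise let $\sigma$ be a witness violating this inequality, and set $\beta\equiv1$.

(c) Run WGR on $z_e=\Delta x_e$, taking as weights the summands of $\Gamma=[\beta\sigma\Delta y]$. Put

$$V=[\beta\,\Delta y\,u],\qquad \tau=\langle V,a(w)\rangle.$$

If $\tau\le\Gamma/(6d)$, return the cut $b=B^{-1}(V-\max(\tau,0)\,a(w))$ to the ellipsoid method. Otherwise replace $\beta_e$ by $\beta_e(1-\langle u_e,a(w)\rangle)$, set $\sigma\equiv-1$, and repeat (c).

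*Step 3:* The numbers $\max_{i\in S_j}\tilde w\cdot x_i$ divide $\mathbb R$ into at most $2k+1$ points and open intervals. Let $f_{\mathbf z}(x)$ be the mean of those $y_i$ for which $\tilde w\cdot x_i$ lies in the same piece as $\tilde w\cdot x$, or $0$ if there are none.

If some $T_j$ or $T_j'$ is empty, or the ellipsoid method fails to reach Step 3 within its iteration bound, the output is $0$.

**Theorem 1** *Let $f_\rho\in\mathcal M(\mathcal D_d)$ and $n\ge2$. Let the inputs have any joint law. Suppose that, given the inputs, the $y_i\in[-1,1]$ are independent with means $f_\rho(x_i)$. Then the GRLA is polynomial-time and*

$$E\|f_{\mathbf z}-f_\rho\|_n^2\le C(d\log n)^{12}n^{-3/8}.\tag{3}$$

*If the sample is i.i.d. from $\rho$, the same bound holds for $E\|f_{\mathbf z}-f_\rho\|_\rho^2$.*

**Theorem 2** *Suppose that Assumption L holds. Fix any polynomial-time estimator, possibly randomized, and any $\delta>0$. For every large $n$ there are $d=\mathcal O(\log^{40}n)$ and a distribution $\rho$ with $y\in\{\pm1\}$ and $f_\rho\in\mathcal M(\mathcal D_d)$ such that, from $n$ i.i.d. samples,*

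$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\ge n^{-2/5-\delta}.\tag{4}$$

*The input coordinates are rationals with $\mathcal O(n^{2/5}\log^2n)$ bits.*

**Remark 1** The number $\varepsilon$ affects the running time through $\log(1/\varepsilon)$, but it does not appear in (3). The estimator is a step function of one element of $\operatorname{Span}\mathcal D_d$. This step function need not be monotone.

## 4 Proofs of the main results

We begin with the two deterministic ingredients of Theorem 1.

**Lemma 4.1** *The WGR stops after at most $CD^2(Q/\Gamma)^2\log(5/\varepsilon^2)$ steps.*

*Proof* Consider

$$\Phi(B)=\sum_eq_e\log\frac{\nu_e^2}{\|B\|_F^2}+\Gamma\Big(\log\|B\|_F^2-\frac1D\log\det B^TB\Big).$$

The first sum is at most $Q\log(5/\varepsilon^2)$ in absolute value. By the inequality of arithmetic and geometric means, the second term is minimal at $B=I$. Hence $\Phi$ can decrease by at most $2Q\log(5/\varepsilon^2)$ in total.

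Put $\eta'=2\eta+\eta^2\le\Gamma/(8DQ)$. One step multiplies $\nu_e^2$ by $1+\eta'a^TM_ea$ and $\det B^TB$ by $1+\eta'$. Since $|\log(1+x)-x|\le x^2/2$ for $x\ge0$, the change of $\Phi$ is at most

$$-\frac{\eta'\Gamma}{4D}+\eta'^2Q\le-\frac{\Gamma^2}{96D^2Q}.\qquad\square$$

**Lemma 4.2** *The local dictionary of $S$ has at most $J$ elements, and*

$$\operatorname{dev}(S)\le2+17(d+1)\sum_{l=1}^J|k\operatorname{cov}_S(f,\psi_l^S)|.$$

*Proof* Put $D=d+1$. Consider one round, and write $|\mu|=\sum\mu_i$. The second quantity in (1) lies in $[0,1]$, so it is at most its square root. Thus (2) gives

$$\sum_i\mu_i\frac{|p\cdot z_i|+\varepsilon\|p\|}{\nu_i\|B^{-T}p\|}\ge\frac{|\mu|}{2D}\qquad(p\ne0).\tag{5}$$

Taking $p=e_1$ yields $\sum\mu_i\omega_i\ge|\mu|/(4D)$. So $|\mu|$ shrinks by the factor $1-1/(4D)$ or better in every round, which proves the first claim.

Let $\pi$ be the probability measure proportional to $\mu_i/\nu_i$, or equivalently to $\mu_i\omega_i$. Fix a unit vector $w\in K$, and put $t_i=w\cdot x_i$, $\bar t=E_\pi t$ and $\theta=E_\pi f$. Primes will denote independent copies.

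Any two sets $\{f>r\}$ and $\{t>r'\}$ are nested. If their probabilities are $\alpha$ and $\alpha'$, the covariance of their indicators is therefore at least $\alpha(1-\alpha)\alpha'(1-\alpha')$. Integrating over $r$ and $r'$ gives

$$\operatorname{Cov}_\pi(f,t)\ge\tfrac14E_\pi|f-f'|\,E_\pi|t-t'|.$$

Also $\operatorname{Cov}_\pi(f,t)=\frac12E_\pi|f-f'||t-t'|\ge\frac\varepsilon2E_\pi|f-f'|$. Averaging the two bounds and using Jensen's inequality,

$$\operatorname{Cov}_\pi(f,t)\ge\tfrac18E_\pi|f-\theta|\,\big(E_\pi|t-\bar t|+2\varepsilon\big).$$

Let $m=\sum\mu_i(f_i-\bar f_S)u_i$ and $p=(-\bar t,w)$, so that $\|p\|\le2$. By (1) and (5),

$$\|m\|\ge\langle m,a(p)\rangle=\frac{\sum\mu_i/\nu_i}{\|B^{-T}p\|}\operatorname{Cov}_\pi(f,t)\ge\frac{|\mu|}{16D}E_\pi|f-\theta|\ge\frac1{16D}\sum\mu_i\omega_i|f_i-\theta|.$$

Moreover, $|\theta-\bar f_S|\sum\mu_i\omega_i=|\langle m,a(e_1)\rangle|\le\|m\|$. Hence

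$$\sum\mu_i\omega_i|f_i-\bar f_S|\le17D\|m\|.$$

The coordinates of $m$ are the numbers $k\operatorname{cov}_S(f,\psi)$ for the functions recorded in this round. Now sum over the rounds. The weights $\mu_i\omega_i$ add up to $1$, apart from a remainder of total mass less than $1$, which contributes at most $2$. $\square$

Next we collect the probabilistic estimates. For a given ordering and a given $l$, put

$$m_j=k\operatorname{cov}_{S_j}(f,\psi),\qquad m_j'=k\operatorname{cov}_{T'_j}(f,\psi),\qquad m_j''=k\operatorname{cov}_{T_j}(f,\psi),$$

$$\zeta_j=A_j-m_j',\qquad r_j=\sqrt{\Lambda\operatorname{dev}(S_j)}+\Lambda\le H/4.$$

Call $j\ge2$ *small* if $|m_j'|\le H/2$. Call an array *basic* if it equals $1$, $\langle u_e,a\rangle$ or $a^TM_ea$, with $z_e=\Delta x_e$, for some invertible $B$ and unit vector $a$.

**Lemma 4.3** *Given the inputs, the following hold with probability at least $1-C/n$, simultaneously for all orderings in Step 2(a) and all $j$ and $l$.*

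1. *$k/3\le|T_j|\le2k/3$ and $|m_j'-m_j|+|m_j''-m_j|\le r_j$.*
2. *$|\zeta_j|\le H/8$ and $|\sum_{j\text{ small}}\zeta_jm_j''/H|\le\sqrt{\Lambda n}$.*
3. *$|\sum_{i\in P}\xi_i|\le\sqrt{\Lambda|P|}$ for every interval $P$ of the ordering.*
4. *$|[\beta\sigma h\,\Delta\xi]|\le Z:=\Lambda^2\sqrt n$. Here $h$ is any basic array, $\sigma$ is a witness or $\pm1$, and $\beta$ is any product of at most $\Lambda$ arrays $1-h'$ with $h'$ basic and $[0,1]$-valued.*

*Proof* The forms $w\cdot(x_i-x_j)$ have at most $n^{2d}$ sign vectors, so there are at most $n^{2d}$ orderings. For items 1–3 it thus suffices to bound each single failure probability by $Ce^{-c\Lambda}$.

Put $f^\circ=f-\bar f_{S_j}$. For $T=T_j$ or $T=T_j'$,

$$k\operatorname{cov}_T(f,\psi)=\frac k{|T|}\Big(\sum_Tf^\circ_i\psi_i-\bar\psi_T\sum_Tf_i^\circ\Big).$$

The two sums have means $m_j/2$ and $0$, and variances at most $\operatorname{dev}(S_j)$. Fix a small $c'>0$. By Bernstein's inequality, except with probability $Ce^{-c\Lambda}$, they are within $c'r_j$ of their means and $|k/|T|-2|\le c'\sqrt{\Lambda/k}$. Since $|m_j|\le\operatorname{dev}(S_j)\le k$, item 1 follows.

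Now fix $I$. Items 2 and 3 concern linear forms in $\xi$ with coefficients at most $6$, and follow from Hoeffding's inequality.

For item 4, fix also the outputs outside $I$. This fixes the witnesses. The edges at any one index have total weight at most $6$ in $[\cdot]$. Hence, for fixed arrays, $|[\beta\sigma h\Delta\xi]|>Z/2$ has probability at most $2e^{-\Lambda^4/288}$.

Comparing an entry of a basic array with a multiple of $n^{-3}$ amounts to evaluating signs of polynomials of degree at most $4$ in the $d^2+d$ variables $(B,a)$. By Warren's theorem [22], $M$ such polynomials have at most $(CM)^{d^2+d}$ sign vectors. So the basic arrays have an $n^{-3}$-net of size $n^{Cd^2}$ in the maximum norm. Passing to the net changes $[\beta\sigma h\Delta\xi]$ by at most $1$, and leaves a union bound over $e^{C\Lambda^3}$ events. $\square$

In the next two lemmas we work on the event of Lemma 4.3.

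**Lemma 4.4** *Step 2(c) ends within $\Lambda$ rounds. Its output satisfies $b\cdot w\le0<b\cdot w'$ for all $w'\in K$.*

*Proof* Every edge has $w\cdot\Delta x_e\ge0$, so $\beta$ stays in $[0,1]$. Initially the sum $[\beta\Delta y]$ telescopes:

$$[\Delta y]=k(\bar y_{T_k}-\bar y_{T_1})\le2\sqrt n.$$

Each unsuccessful round lowers $[\beta\Delta y]$ by $\tau>\Gamma/(6d)$. In the second round, therefore,

$$\Gamma=-[\beta\Delta y]\ge\big(\Lambda^5/(6d)-2\big)\sqrt n\ge30dZ.$$

From then on $\Gamma$ grows by a factor of at least $1+1/(6d)$ per round. As $\Gamma\le2n$, there are at most $\Lambda$ rounds, and $\Gamma\ge30dZ$ in all of them.

Fix a round and $w'\in K$, and put $a'=a(w')$. On an edge with $\Delta f_e\ne0$, the number $w'\cdot\Delta x_e$ has the sign of $\Delta f_e$ and modulus at least $\varepsilon\|w'\|$. By (1),

$$|\Delta f_e|\,a'^TM_ea'\le2\Delta f_e\langle u_e,a'\rangle.$$

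Using (2), and item 4 twice, we obtain

$$\frac\Gamma{2d}\le[\beta\sigma\Delta y\,a'^TMa']\le2[\beta\Delta f\langle u,a'\rangle]+Z\le2\langle V,a'\rangle+3Z.$$

Thus $\langle V,a'\rangle\ge\Gamma/(5d)$. In the last round $\tau\le\Gamma/(6d)$. So $Bb$ has positive inner product with $a'$ and nonpositive inner product with $a(w)$, which is the claim. $\square$

**Lemma 4.5** *If Step 3 is reached, then $\Omega:=\sum_j\operatorname{dev}(S_j)\le C\Lambda^8n^{5/8}$.*

*Proof* Fix $l$. The witness has mean zero over each $T_j$. By the stopping rule and item 4,

$$G:=\sum_{j\ge2}\operatorname{clip}(A_j/H)\,m_j''=2[\sigma^l\Delta f]\le4\Lambda^5\sqrt n.$$

If $j$ is not small, items 1 and 2 show that its term is at least $|m_j'|/8$. If $j$ is small, there is no clipping, and its term is

$$\frac{m_j'm_j''+\zeta_jm_j''}{H}\ge\frac{m_j'^2-r_j^2}{2H}+\frac{\zeta_jm_j''}H.$$

Put $\gamma=n^{-1/8}$. For $x\ge0$ we have $\min(x,x^2/H)\ge\gamma x-\gamma^2H$. Therefore

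$$G\ge\frac\gamma8\sum_{j\ge2}|m_j'|-\gamma^2kH-\sum_j\frac{r_j^2}{2H}-\sqrt{\Lambda n}.$$

We also have

$$|m_j|\le|m_j'|+\gamma H+\frac{r_j^2}{\gamma H},\qquad \gamma H=8\sqrt\Lambda\,n^{1/8},\qquad \sum_jr_j^2\le2\Lambda\Omega+2k\Lambda^2.$$

Combining these estimates gives

$$\sum_{j\ge2}|m_j|\le C\Lambda^5n^{5/8}+2\sqrt\Lambda\,n^{-1/8}\Omega.$$

Sum over $l$ and apply Lemma 4.2, using $17(d+1)J\le\Lambda^3$ and $\operatorname{dev}(S_1)\le k$. This yields

$$\Omega\le3k+C\Lambda^8n^{5/8}+2\Lambda^{7/2}n^{-1/8}\Omega.$$

Since $n^{1/8}\ge\Lambda^4$, the last term is at most $\Omega/2$. $\square$

*Proof of Theorem 1* The bound is trivial when $n<\Lambda^{32}$. The discarded samples and the failure event of Lemma 4.3 contribute $\mathcal O(n^{-1/2})$.

On the good event, Lemma 4.4 shows that every cut retains a fixed ball of radius $\varepsilon/2$. The ellipsoid method can make only $\mathcal O(d^2\log(4/\varepsilon))$ such cuts [23], so Step 3 is reached.

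Each piece in Step 3 either lies within one block or contains only copies of one input point. By Lemma 4.5 and item 3,

$$n\|f_{\mathbf z}-f_\rho\|_n^2\le2\Omega+(2k+1)\Lambda\le C\Lambda^8n^{5/8}.$$

This proves (3).

For i.i.d. samples we use [24, Theorem 11.2]. It states that for a class $\mathcal F$ of functions bounded by $2$,

$$\operatorname{Prob}\{\exists F\in\mathcal F:\|F\|_\rho>2\|F\|_n+t\}\le3\,\mathcal N(ct)\,e^{-cnt^2},$$

where $\mathcal N$ bounds the $L^2$ covering numbers of $\mathcal F$ on $2n$ points. For step functions of $w\cdot x$ with at most $2k+1$ pieces, shifted by $f_\rho$, we have $\log\mathcal N(1/n)\le C(k+d)\log n$. Hence

$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\le8E\|f_{\mathbf z}-f_\rho\|_n^2+C(k+d)\frac{\log n}n.$$

It remains to check the running time. Every call of the WGR has $Q/\Gamma\le2n$, so it takes polynomially many steps by Lemma 4.1. Because its selection rule is weak, $a$ can be taken proportional to an integer vector with $\mathcal O(\log n)$ bits per entry. Thus $B$ is rational and of polynomial length.

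Square roots occur only in $u_e$ and $a(\cdot)$. Computing these to accuracy $n^{-5}$ changes the sums above by $\mathcal O(1)$, which is within their slack. The projection defining $b$ is taken exactly along the rational vector $B^{-T}w$. The rounded ellipsoid method of [23] then runs in polynomial time. $\square$

We now turn to Theorem 2, and reset the notation. Put $N=\lceil(n\log n)^{2/5}\rceil$ and $\ell=\lceil\log_2N\rceil$. A *test* is a randomized circuit of size $N^{\mathcal O(1)}$, and *negligible* means $N^{-\omega(1)}$. Two laws are *indistinguishable* if all tests have negligible advantage.

The hard distribution has $N$ strata. In some of them the regression function jumps to $1$ on a set of probability $N^{-1-o(1)}$. Each such set has its own hidden direction, yet a single linear function detects all of them.

Let $\mathcal L(m,R,\sigma)$ be the continuous problem of [25]. The secret $v$ is uniform on $S^{m-1}$, and the samples are

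$$(g,z)=(g,\ R\,v\cdot g+\sigma e\bmod1)$$

with $g$ and $e$ standard Gaussian. In its null version, $z$ is uniform and independent of $g$. Put $m_0=\lceil\ell^{4/5}\rceil$ and $R_0=2^{\ell^{9/10}}$. The next lemma adapts the reductions of [21, 26].

**Lemma 4.6** *Under Assumption L, $\mathcal L(m,R,\sigma)$ is indistinguishable from its null version in each of the following cases:*

*(a) $m=R=\ell^{20}$ and $\sigma=2^{-\ell^2}$;*

*(b) $m\in\{m_0,m_0+1\}$, $R_0\le R\le R_0^2$ and $\sigma=1/\ell$.*

*Proof* In case (a), take $\kappa=m$, $G=I$ and $\sigma_0=0$. In case (b), take $\kappa=m^2$, $P=\ell^4$ and $\sigma_0=\sqrt\kappa/P$, and let $G$ map $x\in\mathbb R^m$ to $(P^lx_i)_{i\le m,\,0\le l<m}$. In both cases $2^{\kappa^{2/3}}$ is superpolynomial in $N$.

Let $r\ge\sqrt\kappa$, and let $g,g'$ be independent standard Gaussian vectors. The Fourier coefficient of $rGg+\sigma_0g'\bmod1$ at $p\in\mathbb Z^\kappa$ is

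$$\exp\big(-2\pi^2(r^2\|G^Tp\|^2+\sigma_0^2\|p\|^2)\big).$$

If $p\ne0$ and $G^Tp=0$, then we are in case (b) and some nonzero coordinate of $p$ is divisible by $P$. So the lattice $\{(rG^Tp,\sigma_0p)\}$ has minimum distance at least $\sqrt\kappa$. By a packing bound, the coefficients with $p\neq0$ sum to at most

$$\sum_{j\ge1}(2j+3)^\kappa e^{-2\pi^2j^2\kappa}\le2^{-\kappa}.$$

This vector is therefore negligibly far from uniform.

Given a sample $(a,z)$ as in Assumption L, draw $g$ conditionally on $rGg+\sigma_0g'\equiv a$. This is done coordinatewise. In (a) it is a discrete Gaussian, and in (b) rejection sampling succeeds with probability $N^{-o(1)}$. Up to a negligible error, $g$ is standard Gaussian and

$$z\equiv r(G^Ts)\cdot g+\sigma_0\,s\cdot g'+2^{-\kappa^{1/10}}e.$$

The noise has variance at most $\sigma^2$, and we increase it to $\sigma^2$. With $r=R/\|G^Ts\|\ge\sqrt\kappa$, a common random rotation now produces $\mathcal L(m,R,\sigma)$. Uniform samples produce the null version.

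In (a) the norm $\|G^Ts\|$ is known. In (b) its square is one of $N^{o(1)}$ integers. We try them all, estimate the acceptance probability of the given test from fresh samples and rotations, and compare it with its null value. A nonnegligible advantage would thus contradict Assumption L. $\square$

Fix $m=m_0+1$ and $R=R_0^2$ in case (b). By rejection sampling, at cost $e^{\mathcal O(m)}$, make $\lambda=\|g\|/\sqrt m$ uniform on $[1,2]$. Put

$$\theta=g/\|g\|,\qquad R_1=R\sqrt m,\qquad u=R_1v\cdot\theta,$$

so that $z\equiv\lambda u+\sigma e$. We condition on $|\sigma e|\le0.01$, which is a negligible change.

Let $P_v$ be the law of $\theta$ given $\operatorname{dist}(z,\mathbb Z)\ge1/4$. Let $Q_v$ be its law given $\operatorname{dist}(z,\mathbb Z)\le1/25$. Put $\mathcal C_v=\{|u|\le0.05\}$. Related rejection constructions appear in [27].

**Lemma 4.7**

*(a) $P_v$ is supported on $\{|u|\ge0.12\}$. Outside $\mathcal C_v$ we have $dQ_v/dP_v\le C$. Moreover, $Q_v(\mathcal C_v)=N^{-o(1)}$.*

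*(b) For uniform $v$, samples from $P_v$ and $Q_v$ are jointly indistinguishable from uniform points of the sphere. This remains true given $v\cdot\theta_1=t$, for any fixed unit vector $\theta_1$ and any $t$ with $1-t^2\ge R_0^{-2}$.*

*Proof* By Lemma 4.6, the two conditioning events have probabilities $1/2+o(1)$ and $2/25+o(1)$. The first forces $2|u|\ge0.24$. The second forces $\operatorname{dist}(\lambda u,\mathbb Z)\le0.05$, so that $|u|\le0.05$ or $|u|\ge0.475$.

If $|u|\ge0.475$, at least a tenth of the interval $[|u|,2|u|]$ is at distance at least $0.26$ from $\mathbb Z$. This bounds $dQ_v/dP_v$. The event $|u|\le0.015$ has probability at least $c/R_1$ and implies the second conditioning event. This proves (a).

The first claim in (b) follows from Lemma 4.6. For the second, the component of $v$ orthogonal to $\theta_1$ is uniform on a sphere of radius $\sqrt{1-t^2}$. The samples can therefore be generated from $\mathcal L(m_0,R\sqrt{1-t^2},\sigma)$ by appending one Gaussian coordinate with known coefficient. $\square$

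Put $q=1/(4N)$ and $q_0=qQ_v(\mathcal C_v)=N^{-1-o(1)}$. For $1\le j\le N$ we define three laws of $(\theta,y)\in S^{m-1}\times\{\pm1\}$. In each of them $Ey=j/(2N)$, and this determines the unspecified constant.

- Under $U_j$, $\theta$ is uniform and independent of $y$.
- Under $\rho_{j,v}$, $\theta\sim(1-q)P_v+qQ_v$. The label is $1$ on $\mathcal C_v$ and has constant conditional mean elsewhere.
- Under $\rho'_{j,v}$, with probability $q$ we have $\theta\sim Q_v$ and $y=1$. Otherwise $\theta\sim P_v$ and $y$ is independent of $\theta$.

A direct hybrid argument over the strata would lose a factor $N$. The next lemma loses only $\sqrt N$; compare the computational Hellinger distance of [28].

**Lemma 4.8** *For each $j$ in a subset of $\{1,\dots,N\}$, let $k_j\le2n/N$ and let $v_j$ be independent and uniform. No test distinguishes $\bigotimes_j\rho_{j,v_j}^{k_j}$ from $\bigotimes_jU_j^{k_j}$ with advantage greater than $C/\log n$.*

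*Proof* First consider one stratum, with $k$ samples. Under both $\rho_{j,v}$ and $\rho'_{j,v}$ the label is $1$ on $\mathcal C_v$. By Lemma 4.7(a), both conditional means equal $j/(2N)+\mathcal O(q)$ elsewhere. Hence

$$\frac{d\rho_{j,v}}{d\rho'_{j,v}}=1+\chi,\qquad|\chi|\le Cq.\tag{6}$$

Write $E'$ for expectation under $\rho'_{j,v}$ with uniform $v$. Clearly $E'(\chi\mid v)=0$. By rotation invariance both laws average over $v$ to $U_j$, so also $E'(\chi\mid\theta,y)=0$. Expand

$$\prod_{i\le k}(1+\chi_i)=1+\sum_i\chi_i+\mathcal R.$$

Orthogonality of the products gives $E'\mathcal R=0$ and $E'\mathcal R^2\le C(kq^2)^2$.

Let $F$ be the acceptance probability of a test, as a function of the $k$ samples. Apply Lemma 4.7(b) to one run and to two independent runs of the test. It shows that the mean and variance of $F$ under $E'$ differ negligibly from those under $U_j^k$.

To estimate $E'F\chi_1$, condition on $(\theta_1,y_1,v\cdot\theta_1)$, which determines $\chi_1$. The event $1-(v\cdot\theta_1)^2<R_0^{-2}$ has negligible probability. Outside it, Lemma 4.7(b) lets us replace the other samples by samples from $U_j$. The resulting expectation vanishes because $E'(\chi\mid\theta,y)=0$. So every $E'F\chi_i$ is negligible.

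Let $\bar\rho_j$ be the average of $\rho_{j,v}^k$ over $v$. The Cauchy–Schwarz inequality applied to $E'F\mathcal R$ now gives

$$|E_{\bar\rho_j}F-E_{U_j^k}F|\le Ckq^2\big(\operatorname{Var}_{U_j^k}F\big)^{1/2}+N^{-\omega(1)}.\tag{7}$$

For all strata together, put $\Pi_s=\bigotimes_j((1-s)U_j^{k_j}+s\bar\rho_j)$. Let $F_{j,s}$ be the conditional expectation of $F$ under $\Pi_s$ given stratum $j$. It is again the acceptance probability of a test, since the other strata can be sampled. By independence,

$$(1-s)\sum_j\operatorname{Var}_{U_j^{k_j}}F_{j,s}\le\sum_j\operatorname{Var}_{\Pi_s}F_{j,s}\le1.$$

Consequently, (7) yields

$$\Big|\frac d{ds}E_{\Pi_s}F\Big|=\Big|\sum_j(E_{\bar\rho_j}-E_{U_j^{k_j}})F_{j,s}\Big|\le\frac{CnN^{-5/2}}{\sqrt{1-s}}+N^{-\omega(1)}.$$

Integrate over $[0,1]$ and use $nN^{-5/2}\le1/\log n$. $\square$

It remains to place the $N$ independent directions in one model of small dimension. We encode a unit vector $v\in\mathbb R^m$ using samples from case (a) of Lemma 4.6. Denote their secret by $v_*$, and put

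$$m_*=\ell^{20},\qquad\tau=N^{-4},\qquad W=m_*v_*/\tau.$$

For each $i\le m$, draw samples $(g,z)$ until $\operatorname{dist}(z-\tau v_i,\mathbb Z)\le N^{-6}$, and take $g$ as the $i$th row of a matrix $A^0$. The *code* of $v$ is

$$A=(I+N^{-2}G)A^0,$$

where $G$ is a fresh $m\times m$ standard Gaussian matrix. If null samples are used, $A$ is independent of $v$. With genuine samples, $v$ is either linearly readable or completely erased.

**Lemma 4.9** *Fix $v_*$ and let $v$ be uniform. Up to total variation $o(1/N)$, the pair $(v,A)$ has the following description. Independently of $v$, the code is open with probability $N^{-o(1)}$, and closed otherwise. An open code satisfies $\|AW-v\|\le1/N$. A closed code is independent of $v$ and satisfies $N\le\|AW\|\le N^5$.*

*Proof* Write $A^0=m_*^{-1}hv_*^T+Y$. The rows of $Y$ are standard Gaussian in $v_*^\perp$ and independent of $(h,v)$. Except with negligible probability,

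$$\|h-p-\tau v\|_\infty\le2N^{-6}\quad\text{for some }p\in\mathbb Z^m.$$

Given $v$, the law of $p$ is within $\mathcal O(m\tau)$ of a fixed discrete Gaussian of width about $m_*$. Call the code open if $p=0$. This has probability at least $(c/m_*)^m=N^{-o(1)}$.

Except with negligible probability, $\|G\|_F\le\ell^2$. For each such $G$, the laws of $(I+N^{-2}G)Y$ and $Y$ are within $CN^{-2}\ell^2\sqrt{m_*}$. At this cost we may write $A=m_*^{-1}h'v_*^T+Y'$, where $h'=(I+N^{-2}G)h$ and $Y'$ is independent of everything else. Then $AW=h'/\tau$.

If $p=0$, this gives $\|AW-v\|\le N^{-2+o(1)}$. If $p\ne0$, then given $h$ the vector $h'$ is Gaussian with mean $h$ and covariance $N^{-4}\|h\|^2I$. Replacing $h$ by $p$ changes this law by $\mathcal O(m\tau N^2)$ and removes its dependence on $v$. Finally, $1/2\le\|h'\|\le N$ except with negligible probability. $\square$

*Proof of Theorem 2* Suppose that (4) fails for all admissible $\rho$, for infinitely many $n$. Draw $v_*$, and then draw independent pairs $(v_j,A_j)$ from the idealized law of Lemma 4.9.

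*The distribution.* Choose $j$ uniformly. Draw $(\theta,y)$ from $\rho_{j,v_j}$ if $A_j$ is open, and from $U_j$ otherwise. The input is

$$x(j,\theta)=N^{-13j}\big(1,\ R_1^2A_j^T\theta\theta^TA_j+A_j^TA_j\big)\in\mathbb R^{1+m_*^2}.$$

Put

$$b(j,\theta)=R_1^2(A_jW\cdot\theta)^2+\|A_jW\|^2-1.01.$$

Then $t=-N^{-13j}b$ is a linear function of $x$.

In an open stratum, $b=u^2-0.01+o(1)$. By Lemma 4.7(a), $b<-0.007$ on $\mathcal C_{v_j}$ and $b>0.004$ on the rest of the support. Thus $t>0$ on the sets $\mathcal C_{v_j}$ of open strata. At all other points, including those of closed strata, $N^{-1}\le b\le N^{11}$. There the values of $t$ lie in disjoint negative intervals that increase with $j$.

On the $j$th interval the conditional mean of $y$ is a constant in

$$\Big[\frac j{2N}-\frac{q_0}{1-q_0},\ \frac j{2N}\Big].$$

These constants increase with $j$ because $q_0\le1/(4N)$. For $t>0$ the conditional mean is $1$. Hence $f_\rho$ is a nondecreasing function of $t$. Rounding the matrix entries of $x(j,\theta)$ to $N$ bits before scaling preserves this, and gives the stated input length.

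*The verification.* Let $\mathcal A_j=\{\theta:f_{\mathbf z}(x(j,\theta))\ge3/4\}$. To verify stratum $j$, draw $N^2$ fresh points from each of $Q_{v_j}$ and $P_{v_j}$. Accept if the frequency of $\mathcal A_j$ in the first sample exceeds that in the second by at least $N^{-1/2}$.

With probability $1-o(1)$ there are $N^{1-o(1)}$ open strata. By Markov's inequality, with probability $1-o(1)$ one of them has conditional squared error at most $q_0/100$. In that stratum $f_\rho=1$ on $\mathcal C_{v_j}$ and $f_\rho\le1/2$ elsewhere. So $\mathcal A_j$ and $\mathcal C_{v_j}$ differ by a set of probability at most $0.16q_0$, and

$$Q_{v_j}(\mathcal A_j)\ge\frac{q_0}{2q}=N^{-o(1)},\qquad P_{v_j}(\mathcal A_j)\le q_0.$$

Hence some open stratum is accepted with probability $1-o(1)$.

*Removing the codes.* Each stratum receives at most $2n/N$ samples, except with negligible probability. Condition on these counts, on $v_*$, on the codes, and on the directions of the open strata. The directions of the closed strata are still independent and uniform. By Lemma 4.8, we may draw their samples from $\rho_{j,v_j}$ as well, at a cost of $o(1)$.

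Next replace the idealized codes by the true ones, again at a cost of $o(1)$, and verify all strata. This experiment uses $v_*$ only through samples from Lemma 4.6(a). We may therefore replace those samples by null samples. The codes are now independent of all the $v_j$, yet some stratum is still accepted with probability $1-o(1)$.

*The contradiction.* By averaging, we can fix an index $j$, the counts, the codes and the other strata so that $k_j\le 2n/N$ and stratum $j$ is accepted with probability at least $1/(4N)$.

Replace its training law $\rho_{j,v_j}$ by $\rho'_{j,v_j}$. By (6), the likelihood ratio has second moment at most $(1+Cq^2)^{k_j}\le2$. By the Cauchy–Schwarz inequality, the acceptance probability remains at least $1/(32N^2)$.

The experiment now uses $v_j$ only through samples from $P_{v_j}$ and $Q_{v_j}$. By Lemma 4.7(b), these can all be replaced by uniform points at negligible cost. The two verification samples then have the same law, so Hoeffding's inequality bounds the acceptance probability by $e^{-N/2}$. This is a contradiction. $\square$

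## 5 Convergence rate and consistency

Theorem 1 allows the dictionary to grow with the sample size.

**Corollary 5.1** *If $d=d(n)\le n^{1/33}$ and the samples are i.i.d., then the GRLA satisfies*

$$\sup E\|f_{\mathbf z}-f_\rho\|_\rho^2\to0\qquad(n\to\infty).$$

*The supremum is over all dictionaries $\mathcal D_d$ and all $\rho$ with $|y|\le1$ and $f_\rho\in\mathcal M(\mathcal D_d)$.*

*Proof* Apply Theorem 1 and note that $12/33<3/8$. $\square$

Let $\alpha^*$ be the supremum of all $\alpha$ for which some polynomial-time estimator has risk at most $\operatorname{poly}(d,\log n)\,n^{-\alpha}$ on all these distributions.

**Corollary 5.2** *Unconditionally, $\alpha^*\ge3/8$. Under Assumption L, $\alpha^*\le2/5$.*

*Proof* The first claim is Theorem 1. The second follows from Theorem 2, where $\operatorname{poly}(d,\log n)=n^{o(1)}$. $\square$

**Remark 2** Without a time restriction the exponent $2/3$ is attainable. Indeed, a bounded monotone link is uniformly within $2/k$ of a step function with $k$ pieces. The standard bound for least squares over such step functions of $w\cdot x$ is $C(k^{-2}+(k+d)\log n/n)$. Under Assumption L, therefore, efficient learning with an unknown monotone link cannot keep the exponent $1/2$ that [1, 3] obtain for linear expansions, and the obstruction is computational.

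Several questions remain. We have not determined where $\alpha^*$ lies in $[3/8,2/5]$. The power of $d$ in (3) has not been optimized, and the GRLA is much more expensive than the WRPGA. Finally, the inputs in Theorem 2 range over about $n^{2/5}$ different magnitudes, so that theorem does not exclude a better exponent for inputs with few bits.
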